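\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{When Synchronization Is the Worst Case: Deadline and Age Guarantees in Shared Edge Computing Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge server must promise timely service to clients whose clocks it does not control. Synchronized clients are easy to analyze, but every other set of offsets leads to a different and much larger control problem. We determine when the synchronized analysis is a valid guarantee for all of them. Consider a preemptive server and frames with independent, unobserved sizes and a common deadline $\tau$, generated at least $\tau$ apart by each client. If the size distributions have non-increasing hazard rates, a simple online policy attains any long-run success ratios that are feasible under synchronization, whatever the generation times. The condition is sharp: for every distribution whose hazard rate is continuous and increases somewhere, there is a three-client system in which an offset makes a feasible requirement infeasible. For exponential sizes with arbitrary rates and generation times, we also give an exactly solvable policy under which each client has the Age of Information (AoI) distribution of an optimally scheduled system of synchronized copies of itself. A client with rate $\mu_n$ and period $\tau_n$ among $N$ clients has average AoI $\tau_n/2+(N+1)/(2\mu_n)$, and no guarantee depending only on these three parameters can be smaller.
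\end{abstract}

\section{Introduction}\label{sec:intro}

Headsets and vehicles that offload their computation to the network edge send a steady stream of frames, each of which is worthless once a newer one exists. Before admitting such a client, the server needs to know which fraction of its frames can be processed on time and how stale its information may become. Both answers depend on how the frames of different clients interleave. The server rarely knows this in advance, since clients start at arbitrary times, pause, and drift.

Chiariotti~\cite{chiariotti} modeled this scenario with $N$ periodic clients and exponential service. That work derives the latency, the Age of Information (AoI), and the Peak AoI (PAoI) under First In First Out (FIFO) queuing and Generalized Processor Sharing (GPS). Synchronized clients admit closed forms. Each vector of offsets instead requires its own Markov chain, with up to $N2^N$ states. The numerical results expose a dilemma: FIFO has better PAoI tails when the offsets are planned, but it penalizes a drifting client, while GPS tolerates drift at the cost of longer tails. Synchronization appears there as the worst case for GPS and, under high load, as the best case for FIFO. The design question behind this comparison is the following: \emph{what is the best guarantee that a policy can give for all clock configurations at once?}

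For deterministic execution times, such questions are answered by the critical instant theorem of Liu and Layland~\cite{liu}: it is enough to test the synchronized case. With random execution times and dropped frames, the corresponding statement for fixed priorities is false~\cite{chen}. One obstacle is that an unsynchronized frame competes with two independent frames of every other client, where a synchronized frame competes with one. We show that the principle is restored if the server may choose its policy, and we identify the size distributions for which this happens. Our contributions are:
\begin{itemize}
\item We prove a critical instant theorem for success probabilities (Theorem~\ref{th:main}). Assume a common deadline $\tau$, frames generated at least $\tau$ apart by each client, and independent sizes with non-increasing hazard rates, which may differ across clients. Then the success ratios that can be guaranteed for all generation times are exactly those that are feasible for synchronized clients. An online policy attains them without knowing the offsets. In particular, the admission test of Hou, Borkar, and Kumar~\cite{hbk} for synchronized wireless clients is the exact test for clients with arbitrary offsets;
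\item We show that, among distributions with a continuous hazard rate, the monotonicity assumption cannot be weakened (Theorem~\ref{th:converse});
\item For exponential sizes with arbitrary rates, we find the best AoI guarantee that depends only on $N$ and on a client's own parameters (Theorem~\ref{th:age}). It is attained by a max-weight policy whose stationary distribution we obtain in closed form. This result needs no common period.
\end{itemize}

Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:sys} defines the model. Sec.~\ref{sec:sync} derives the synchronized benchmarks, and Sec.~\ref{sec:async} proves the three theorems. Sec.~\ref{sec:results} evaluates the formulas in the scenarios of~\cite{chiariotti}, and Sec.~\ref{sec:conc} lists the questions that remain open.

\section{Related Work}\label{sec:related}

Hou, Borkar, and Kumar~\cite{hbk} characterized the feasible delivery ratios of synchronized clients on unreliable channels by linear inequalities, and attained them with debt-based policies. Policies that multiply the debt by the channel reliability appear in~\cite{hk}. Deng \emph{et al.}~\cite{deng} pointed out that this analysis, which is based on idle times, covers only synchronized traffic. They described the region of a given periodic pattern through a Markov decision process whose size is exponential in the number of flows. Other works show that debt-based policies attain a fraction of the capacity region under more general traffic~\cite{kang,tsanikidis}. We compute the intersection of the regions over all sporadic patterns with a common deadline, with no loss factor. To our knowledge, this was not known even for geometric or exponential sizes.

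In real-time systems, Chen \emph{et al.}~\cite{chen} showed that synchronous release need not maximize the deadline failure probability under fixed priorities when late jobs are aborted. This is consistent with our results, which concern what the best policy can achieve.

For the AoI, Sun \emph{et al.}~\cite{sun} proved that serving the oldest flow first is optimal for synchronized arrivals and identical exponential service, and listed asynchronous arrivals as future work. Round robin policies, which do not follow the arrivals, are analyzed in~\cite{jiang,lin}. For heterogeneous clients, max-weight policies have constant-factor guarantees~\cite{kadota,kadota2}. Sch\"offauer and Wunder~\cite{schoffauer} studied the slotted rule that serves the largest product of age and success probability, and computed its stationary distribution numerically for two sources. We solve its continuous-time counterpart for any number of clients. With equal rates, our policy reduces to round robin and its analysis is elementary, so the substance of Theorem~\ref{th:age} lies in the case of unequal rates.

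Several ingredients are borrowed. The debts and their quadratic drift analysis follow~\cite{hbk,hk}, and the greedy rule for decreasing hazard rates is the deteriorating case of the Gittins index~\cite{gittins}. Lemma~\ref{lem:busy} is a busy period argument of the kind used in ballot theorems~\cite{takacs}. The timers in Sec.~\ref{sec:age} act like the fake updates of~\cite{yates}. Jump rates given by the gradient of a potential are familiar from piecewise deterministic samplers~\cite{zigzag}, and the comparison of an agent with copies of itself comes from fair division~\cite{moulin}.

\section{System Model}\label{sec:sys}

A server of unit speed is shared by $N$ clients. Client $n$ generates its $i$-th frame at time $g_{i,n}$, with $0<g_{1,n}<g_{2,n}<\cdots\to\infty$. As in~\cite{chiariotti}, an unfinished frame is dropped when the same client generates the next one. The collection of generation times is the \emph{pattern}. It is deterministic; random patterns that are independent of the service can be handled by conditioning. We distinguish three nested classes:
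\begin{itemize}
\item In the \emph{synchronized} pattern, $g_{i,n}=i\tau$;
\item In a \emph{periodic} pattern, $g_{i,n}=i\tau+\nu_n$, with offsets $\nu_n\in[0,\tau)$. These are the batch systems of~\cite{chiariotti};
\item In a \emph{sporadic} pattern, $g_{i+1,n}-g_{i,n}\geq\tau$. This covers drift, jitter, pauses, and different periods, with $\tau$ a lower bound on the gap between two frames of a client.
\end{itemize}
We often denote a frame by a single index $j$ and its client by $n(j)$.

Frame $j$ requires an amount of service $S_j$, its \emph{size}. Sizes are independent. Those of client $n$ have an absolutely continuous distribution function $G_n$, with $\bar G_n=1-G_n$, hazard rate $h_n=G_n'/\bar G_n$, and $\Lambda_n(x)=\int_0^xh_n$. We say that $G_n$ has Decreasing Failure Rate (DFR) if $h_n$ is non-increasing. In that case we take $h_n$ right-continuous, allow $h_n(0)=\infty$, and set $0\cdot\infty=0$. Exponential distributions, their mixtures, Lomax distributions, and Weibull distributions with shape at most 1 are DFR.

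A \emph{policy} divides the server among the frames that are present. It may preempt, share, idle, and randomize. It observes generations and completions, but not sizes. It may know the whole pattern, and it is \emph{online} if it does not use future generation times. Let $a_j(t)$ be the service that frame $j$ has received by time $t$. Let $A_j(t)$ be the service that it would have received if $S_j$ were infinite, with all other randomness unchanged. The two runs coincide until $j$ is completed. Hence
\begin{equation}\label{eq:hidden}
a_j(t)=\min(A_j(t),S_j),\qquad A_j(t)\text{ is independent of }S_j.
\end{equation}

In a sporadic pattern, the \emph{window} of frame $j$ is $[g_j,g_j+\tau)$. The set $\mc J(t)$ of frames whose window contains $t$ has at most one frame per client. We set $I_j=1$ if frame $j$ is completed by $g_j+\tau$, and $I_j=0$ otherwise. A policy \emph{attains} $q\in[0,1]^N$ on a pattern if
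\begin{equation}\label{eq:attain}
\liminf_{k\to\infty}\frac1k\sum_{i=1}^k\E{I_{i,n}}\geq q_n\qquad\text{for every }n.
\end{equation}

The AoI $\Delta_n(t)$ is $t$ minus the generation time of the newest completed frame of client $n$, and equals $t$ before the first completion. The average AoI $\bar\Delta_n$ is the upper limit of the time average of $\E{\Delta_n(t)}$. The PAoI $\Psi$ that follows a completed frame is the time from its generation to the next completion for the same client.

\section{Analysis: Synchronized Frame Generation}\label{sec:sync}

We start with an identity that converts service into completions. It holds for every pattern and every policy.

\begin{lemma}\label{lem:hazard}
If $W\geq0$ is determined by the history up to $g_j$, then for every $t$,
\[
\E{W\,\ind{j\text{ is completed by }t}}=\E{W\Lambda_{n(j)}(a_j(t))}.
\]
\end{lemma}
\begin{proof}
Condition on all randomness except $S_j$. This fixes $W$ and $A=A_j(t)$. By~\eqref{eq:hidden}, the conditional mean of $\Lambda_{n(j)}(a_j(t))$ is $\int_0^Ah_{n(j)}\bar G_{n(j)}=G_{n(j)}(A)$, which is the conditional probability that $S_j\leq A$.
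\end{proof}

Now give each frame of a sporadic pattern a non-negative, non-increasing, right-continuous \emph{index function} $f_j$, and define the largest available index
\begin{equation}
R_t(f)=\max\{f_j(a_j(t)):j\in\mc J(t),\ a_j(t)<S_j\},
\end{equation}
with $\max\emptyset=0$. The \emph{index policy} devotes the whole server to frames that attain this maximum. Explicitly, after each generation, completion, or end of a window, it sorts the pairs $(j,x)$, with $j\in\mc J(t)$ unfinished and $a_j(t)\leq x<\tau$, by decreasing $f_j(x)$. Ties are broken by $j$ and then by increasing $x$. It processes the pairs in this order at unit speed until the next event. Under this policy,
\begin{equation}\label{eq:greedy}
\int_0^{t_0}R_t(f)\,dt=\sum_j\int_0^{a_j(t_0)}f_j(x)\,dx\qquad\text{for every }t_0.
\end{equation}
For a vector of sizes $s$ and a level $\ell>0$, the amount of work of frame $j$ with index above $\ell$ is
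\begin{equation}
y_j^\ell(f,s)=\big|\{x\in[0,s_j):f_j(x)>\ell\}\big|,
\end{equation}
where $|\cdot|$ is Lebesgue measure. Note that $\int_0^\infty y_j^\ell(f,s)\,d\ell=\int_0^{s_j}f_j$.

A \emph{round} consists of one frame per client, all generated at the same time. Let $\mc Q$ be the closure of the set of $q\in[0,1]^N$ for which some policy for a round has $\E{I_n}\geq q_n$ for all $n$. This set is convex, since policies may randomize.

\begin{proposition}\label{prop:region}
Every vector attained on the synchronized pattern belongs to $\mc Q$. If all $G_n$ are DFR, $\mc Q$ consists of the $q\in[0,1]^N$ such that, for all $w\geq0$ and with $f_n=w_nh_n$,
\begin{equation}\label{eq:region}
\sum_nw_nq_n\leq\int_0^\infty\E{\min\Big(\tau,\sum_ny_n^\ell(f,S)\Big)}d\ell.
\end{equation}
For exponential sizes with rates $\mu_n$, this is equivalent to
\begin{equation}\label{eq:hbk}
\sum_{n\in\mc A}\frac{q_n}{\mu_n}\leq\E{\min\Big(\tau,\sum_{n\in\mc A}S_n\Big)}\qquad\text{for all }\mc A\subseteq\{1,\ldots,N\}.
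\end{equation}
\end{proposition}
\begin{proof}
Each period of the synchronized pattern is a round in which the past acts as randomization. The averages in~\eqref{eq:attain} thus lie in $\mc Q$, and the first claim follows by taking a limit point.

By Lemma~\ref{lem:hazard}, $\sum_nw_n\E{I_n}$ is the integral over $\ell$ of the expected service given at an index above $\ell$. This service is at most $\min(\tau,\sum_ny_n^\ell(f,S))$, with equality under the index policy. The right side of~\eqref{eq:region} is therefore the maximum of $w\cdot q$ over $\mc Q$. A point of $[0,1]^N$ outside $\mc Q$ is also outside the closed convex set $\mc Q-\mathbb R_+^N$, so some $w\geq0$ separates it from $\mc Q$.

In the exponential case, $y_n^\ell=S_n\ind{w_n\mu_n>\ell}$. Choosing $w_n=\ind{n\in\mc A}/\mu_n$ gives~\eqref{eq:hbk}. Integrating~\eqref{eq:hbk} over $\ell$, with $\mc A=\{n:w_n\mu_n>\ell\}$, gives back~\eqref{eq:region}.
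\end{proof}

Condition~\eqref{eq:hbk} is the continuous-time form of the test in~\cite{hbk}. To state the benchmark for the AoI, let $\Pi_x$ be a Poisson variable with mean $x$, and define
\begin{equation}\label{eq:F}
F_N(x)=\frac{\E{\min(\Pi_x,N)}}N=1-e^{-x}\sum_{k=0}^{N-1}\frac{N-k}{N}\,\frac{x^k}{k!}.
\end{equation}
This is the distribution function of a point chosen uniformly among the first $N$ points of a unit Poisson process. Its mean is $(N+1)/2$. The synchronized success probability computed in~\cite{chiariotti} is $F_N(\mu\tau)$.

\begin{proposition}\label{prop:agebound}
If all sizes are exponential with rate $\mu$, then for every policy and all $g,d>0$,
\[
\frac1N\sum_{n=1}^N\Prob{\Delta_n(g+d)\leq d}\leq F_N(\mu d).
\]
\end{proposition}
\begin{proof}
A client with $\Delta_n(g+d)\leq d$ has had a completion in $[g,g+d]$. Completions have total intensity at most $\mu$, so the number of such clients is stochastically at most $\min(\Pi_{\mu d},N)$.
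\end{proof}

\section{Analysis: Unsynchronized Frame Generation}\label{sec:async}

\subsection{Deadline Guarantees}

Without synchronization, the system never restarts, and its state depends on the whole past. We avoid this dependence by bounding $R_t(f)$ from below in terms of the frames in $\mc J(t)$ alone. The bound involves only one frame per client, so its expectation does not change if every client repeats the same size forever. A system with repeated sizes can then be compared directly with a round.

Fix a sporadic pattern. For amounts of work $y=(y_j)\geq0$, define the \emph{busy set}
\begin{equation}
\mc B(y)=\Big\{t:\ \sum_{j:\,v\leq g_j\leq t}y_j>t-v\ \text{ for some }v\in(t-\tau,t]\Big\}.
\end{equation}
The set grows with $y$, and whether it contains $t$ depends only on $(y_j)_{j\in\mc J(t)}$.

\begin{lemma}\label{lem:busy}
If finitely many $y_j$ are positive and $\sum_{j\in\mc J(t)}y_j\leq\tau$ for all $t$, then $|\mc B(y)|\geq\sum_jy_j$.
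\end{lemma}
\begin{proof}
Discard the frames with $y_j=0$, and let $v$ be the first generation time. The function $b(t)=\sum_{v\leq g_j<t}y_j-(t-v)$ is left-continuous, is positive just after $v$, and only jumps upward. The frames generated in $[v,v+\tau)$ all belong to $\mc J(t')$, where $t'$ is the latest of their generation times, so $b(v+\tau)\leq0$. Hence $b$ has a first zero $e\in(v,v+\tau]$. The interval $[v,e)$ lies in $\mc B(y)$, and its length is the total work generated in it. Repeat the argument with the frames generated from $e$ onward. The resulting intervals are disjoint and account for all the work.
\end{proof}

For index functions $f$ and sizes $s$, let
\begin{equation}
\Phi_t(f,s)=\int_0^\infty\ind{t\in\mc B(y^\ell(f,s))}\,d\ell,\qquad\varphi_t(f)=\E{\Phi_t(f,S)}.
\end{equation}
The expectation is taken with $f$ held fixed, so $\varphi_t$ is a deterministic functional.

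\begin{lemma}\label{lem:key}
The following statements hold on every sporadic pattern.
\begin{enumerate}
\item[(i)] Under every policy, $R_t(f)\geq\Phi_t(f,S)$ on every sample path.
\item[(ii)] If $M\geq0$ and $f_j\leq\tilde f_j+M$ for all $j\in\mc J(t)$, then $\Phi_t(f,s)\leq\Phi_t(\tilde f,s)+M$ and $\varphi_t(f)\leq\varphi_t(\tilde f)+M$.
\item[(iii)] Let $\mc F$ be a finite set of frames and $\mc W$ the union of their windows. Let $x_n$ be the random service that client $n$ receives within its window under any given policy for a round. Then, for every deterministic $f$,
\[
\int_{\mc W}\varphi_t(f)\,dt\geq\sum_{j\in\mc F}\E{\int_0^{x_{n(j)}}f_j(x)\,dx}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $t\in\mc B(y^\ell(f,S))$, with $v$ as in the definition. By time $t$, the frames generated in $[v,t]$ have received at most $t-v$ units of service in total. One of them therefore has $a_j(t)<y_j^\ell(f,S)$. This frame is in $\mc J(t)$ and is unfinished. Since $f_j$ is non-increasing, $f_j(a_j(t))>\ell$. Thus every level counted by $\Phi_t$ is below $R_t(f)$.

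(ii) We have $y_j^{\ell+M}(f,s)\leq y_j^\ell(\tilde f,s)$ for $j\in\mc J(t)$, and the levels below $M$ contribute at most $M$.

(iii) By (ii), we may set $f_j=0$ outside $\mc F$, and then $\Phi_t$ vanishes outside $\mc W$. Let $\hat S_1,\ldots,\hat S_N$ be the sizes in the round, so that $x_n\leq\hat S_n$ and $\sum_nx_n\leq\tau$. Put $s_j=x_{n(j)}$. The frames in $\mc J(t)$ belong to distinct clients, so $(S_j)_{j\in\mc J(t)}$ and $(\hat S_{n(j)})_{j\in\mc J(t)}$ have the same distribution. As $\Phi_t$ increases with the sizes,
\[
\varphi_t(f)=\E{\Phi_t\big(f,(\hat S_{n(j)})_j\big)}\geq\E{\Phi_t(f,s)}.
\]
For all $t$ and $\ell$, we have $\sum_{j\in\mc J(t)}y_j^\ell(f,s)\leq\sum_nx_n\leq\tau$. Tonelli's theorem and Lemma~\ref{lem:busy} give
\[
\int_{\mc W}\Phi_t(f,s)\,dt=\int_0^\infty|\mc B(y^\ell(f,s))|\,d\ell\geq\sum_{j\in\mc F}\int_0^\infty y_j^\ell(f,s)\,d\ell=\sum_{j\in\mc F}\int_0^{x_{n(j)}}f_j.
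\]
Taking expectations completes the proof.
\end{proof}

We can now define the \emph{debt policy} for a target $q$. Frame $(i,n)$ receives the weight $w_{i,n}$, where
\begin{equation}\label{eq:debt}
w_{1,n}=0,\qquad w_{i+1,n}=[w_{i,n}+q_n-I_{i,n}]^+,
\end{equation}
and the server runs the index policy with index functions $w_jh_{n(j)}$. In words, it serves the largest product of debt and current hazard rate. Each weight is known when its frame is generated, so the policy is online. To cover unbounded hazard rates, let
\[
\delta(M)=\max_n\int_0^\tau[h_n(x)-M]^+dx.
\]
For DFR sizes, $\delta(M)\to0$ as $M\to\infty$, and $\delta(M)=0$ if $M\geq\max_nh_n(0)$.

\begin{theorem}\label{th:main}
Let all size distributions be DFR, let $q\in\mc Q$, and consider any sporadic pattern.
\begin{enumerate}
\item[(a)] Fix a time $t_0$. Let $K_n$ be the number of windows of client $n$ that end by $t_0$, and let $K=\sum_nK_n$. Under the debt policy, for every $M>0$,
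\begin{equation}\label{eq:shortfall}
\sum_n\E{\bigg(\Big[q_nK_n-\sum_{i=1}^{K_n}I_{i,n}\Big]^+\bigg)^2}\leq4N+(8M\tau+2)K+2\delta(M)K^2.
\end{equation}
In particular, the debt policy attains $q$ if all clients generate frames at a positive rate, i.e., if $g_{i,n}=O(i)$.
\item[(b)] For every $\varepsilon\in(0,1)$, there is a policy that knows the generation times $2\tau/\varepsilon$ in advance and has $\E{I_j}\geq q_{n(j)}-\varepsilon$ for every single frame $j$.
\end{enumerate}
Consequently, a vector can be attained on all periodic patterns, or on all sporadic patterns with positive rates, if and only if it can be attained on the synchronized one.
\end{theorem}
\begin{proof}
For weights $w=(w_j)\geq0$, write $f^{w,M}_j=w_j\min(h_{n(j)},M)$. We allow $M=\infty$, with $\delta(\infty)=0$. In a round, Lemma~\ref{lem:hazard} gives $\E{\int_0^{x_n}\min(h_n,M)}\geq\E{I_n}-\delta(M)$. By Lemma~\ref{lem:key}(iii), and by passing to the closure in the definition of $\mc Q$,
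\begin{equation}\label{eq:key}
\int_{\mc W}\varphi_t(f^{w,M})\,dt\geq\sum_{j\in\mc F}w_j\big(q_{n(j)}-\delta(M)\big)
\end{equation}
for every finite $\mc F$ and every deterministic $w$.

(a) Let $w$ be the random weights~\eqref{eq:debt}. They depend on the sizes of the frames in $\mc J(t)$, so we compare them with the lagged weights $w^-_{i,n}=w_{i-1,n}$, with $w^-_{1,n}=0$. Clearly, $|w_j-w_j^-|\leq1$. If $(i,n)\in\mc J(t)$ and $i>1$, then $w^-_{i,n}$ is known at time $g_{i-1,n}\leq t-\tau$. All frames in $\mc J(t)$ are generated after $t-\tau$. Hence $(w_j^-)_{j\in\mc J(t)}$ is independent of $(S_j)_{j\in\mc J(t)}$. Using Lemma~\ref{lem:key}(i) once and Lemma~\ref{lem:key}(ii) twice,
\begin{equation}\label{eq:lag}
\begin{aligned}
\E{R_t(f^{w,\infty})}&\geq\E{\Phi_t(f^{w,M},S)}\geq\E{\Phi_t(f^{w^-,M},S)}-M\\
&=\E{\varphi_t(f^{w^-,M})}-M\geq\E{\varphi_t(f^{w,M})}-2M.
\end{aligned}
\end{equation}

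Let $\mc F$ consist of the $K$ frames whose windows end by $t_0$. Then $|\mc W|\leq\tau K$, and $\sum_{j\in\mc F}w_j\leq K^2/2$ because $w_{i,n}\leq i-1$. Integrate~\eqref{eq:lag} over $\mc W$ and apply~\eqref{eq:key} to each realization of $w$:
\begin{equation}\label{eq:lower}
\E{\int_0^{t_0}R_t(f^{w,\infty})\,dt}\geq\sum_{j\in\mc F}\E{w_j}q_{n(j)}-\frac{\delta(M)K^2}2-2M\tau K.
\end{equation}
Let $D_n=w_{K_n+1,n}$. Apart from the frames in $\mc F$, only frame $K_n+1$ of each client $n$ can have been served by $t_0$. By~\eqref{eq:greedy} and Lemma~\ref{lem:hazard}, the left side of~\eqref{eq:lower} is at most $\sum_{j\in\mc F}\E{w_jI_j}+\sum_n\E{D_n}$.

From~\eqref{eq:debt}, $w_{i+1,n}^2\leq w_{i,n}^2+2w_{i,n}(q_n-I_{i,n})+1$. Summing over $\mc F$ and using the last two bounds,
\[
\sum_n\E{D_n^2}\leq K+2\sum_n\E{D_n}+4M\tau K+\delta(M)K^2.
\]
Since $2D_n\leq D_n^2/2+2$, the sum $\sum_n\E{D_n^2}$ is at most the right side of~\eqref{eq:shortfall}. Also, $D_n\geq[q_nK_n-\sum_{i\leq K_n}I_{i,n}]^+$, which proves~\eqref{eq:shortfall}.

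If $g_{k,n}=O(k)$, take $t_0=g_{k,n}+\tau$, so that $K_n=k$ and $K\leq Nt_0/\tau=O(k)$. Divide~\eqref{eq:shortfall} by $k^2$, let $k\to\infty$, and then let $M\to\infty$. This gives~\eqref{eq:attain}.

(b) Fix a finite set $\mc F$ and consider policies that serve only these frames, within their windows. Let $\mc P\subset\mathbb R^{\mc F}$ be the set of vectors that are dominated by $(\E{I_j})_{j\in\mc F}$ for some such policy. This set is convex and closed downward. For deterministic $w\geq0$, run the index policy on $\mc F$ with $f^{w,\infty}$. By Lemma~\ref{lem:hazard}, equation~\eqref{eq:greedy}, Lemma~\ref{lem:key}(i), and~\eqref{eq:key}, it satisfies
\[
\sum_{j\in\mc F}w_j\E{I_j}\geq\sum_{j\in\mc F}w_jq_{n(j)}.
\]
No hyperplane can thus separate $(q_{n(j)})_{j\in\mc F}$ strictly from the closure of $\mc P$, so some policy has $\E{I_j}\geq q_{n(j)}-\varepsilon/2$ for all $j\in\mc F$. Now cut time into blocks of length $2\tau/\varepsilon$ with a uniformly random shift. In each block, use such a policy for the frames whose windows lie inside the block. A given window is cut with probability $\varepsilon/2$, which proves (b).

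The final claim follows from (a) and Proposition~\ref{prop:region}.
\end{proof}

For bounded hazard rates, the right side of~\eqref{eq:shortfall} is $O(K)$. With positive generation rates, Chebyshev's inequality and the Borel--Cantelli lemma along $k=1,4,9,\ldots$ then show that the empirical success ratios have lower limit at least $q_n$ almost surely. For exponential sizes, the policy needs $O(N)$ operations per event.

\begin{remark}
In the slotted model of~\cite{hbk}, $\tau$ and the generation times are integers, and each slot is given to one client $n$ and succeeds with probability $p_n$. Sizes are then geometric, and $p_n\E{\min(A,S)}=\Prob{S\leq A}$ for integer $A$. Lemma~\ref{lem:hazard} therefore holds at integer times with $h_n\equiv p_n$, and the index policy switches only at integer times. The remaining proofs are unchanged. Theorem~\ref{th:main} thus holds in that model, with $\mc Q$ given by~\eqref{eq:hbk} and $\mu_n=p_n$.
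\end{remark}

The same argument gives a guarantee on the total throughput of the two policies in~\cite{chiariotti}.

\begin{corollary}
Let all sizes be exponential with rate $\mu$. On every periodic pattern, every work-conserving policy, including FIFO and GPS, has a long-run success probability, averaged over the clients, of at least the synchronized value $F_N(\mu\tau)$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:key}(i) and (iii) with $f_j\equiv1$, a work-conserving policy for the round, and $\mc F$ equal to the first $k$ frames of each client. The server is busy whenever $R_t(f)=1$, so its expected work during $\mc W$ is at least $k\E{\min(\tau,\sum_nS_n)}=kNF_N(\mu\tau)/\mu$. At most $\tau$ of this work goes to frames outside $\mc F$. By Lemma~\ref{lem:hazard}, the expected number of successes in $\mc F$ is at least $kNF_N(\mu\tau)-\mu\tau$.
\end{proof}

\subsection{Necessity of a Decreasing Hazard Rate}

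If the hazard rate increases somewhere, a frame may be worth serving only when enough time remains. A synchronized server can finish an urgent frame first, and so learn how much time remains before it commits. An offset forces it to commit earlier. We now show that this always causes a loss in a suitable system.

\begin{theorem}\label{th:converse}
Let client 1 have a size distribution $G$ whose hazard rate $h$ is finite and continuous on $[0,\tau]$, with $h(\tau)>\min_{[0,\tau]}h$. Then there are two clients with exponential sizes, a vector $q\in\mc Q$ for the three clients, and a periodic pattern on which no policy attains $q$.
\end{theorem}
\begin{proof}
\emph{Step 1: a price for server time.} Let $h_0=\min_{[0,\tau]}h$. For $x<\tau$, the ratio $(G(\tau)-G(x))/\int_x^\tau\bar G$ is a weighted average of $h$ over $[x,\tau]$. It is continuous in $x$, exceeds $h_0$, and tends to $h(\tau)>h_0$ as $x\to\tau$. Choose $c$ strictly between $h_0$ and the infimum of this ratio, and let
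\[
\eta(a)=G(a)-c\int_0^a\bar G,\qquad\eta^*(a)=\max_{[0,a]}\eta.
\]
By the choice of $c$, we have $\eta(x)<\eta(\tau)$ for all $x<\tau$, while $\eta'=(h-c)\bar G$ is negative on some interval. There is thus a $\nu\in(0,\tau)$ with $\eta(\nu)<\eta^*(\nu)$. Choose $\beta\in(0,\nu)$ and $\kappa>0$ such that $\eta\leq\eta^*(\nu)-\kappa$ on $[\nu-\beta,\nu]$.

\emph{Step 2: the cost of committing early.} Let $V$ be exponential with rate $\mu$. For $a\in[0,\nu]$, define
\[
\chi^*=\E{\eta^*([\tau-V]^+)},\qquad\chi(a)=\E{\max\{\eta(x):a\leq x\leq a+[\tau-\nu-V]^+\}}.
\]
We claim that $\sup\chi<\chi^*$ for large $\mu$. If $a\leq\nu-\beta$, then $\chi(a)\leq\eta^*(\tau-\beta)<\eta(\tau)$, while $\chi^*\to\eta(\tau)$ as $\mu\to\infty$. If $a>\nu-\beta$, the maximum in $\chi(a)$ is at most $\eta^*(\tau-V)$ when $V\leq\tau-\nu$, and equals $\eta(a)\leq\eta^*(\nu)-\kappa$ otherwise. By memorylessness, for large $\mu$,
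\[
\E{\eta^*([\tau-V]^+)\,\middle|\,V>\tau-\nu}=\E{\eta^*([\nu-V]^+)}\geq\eta^*(\nu)-\kappa/2.
\]
Thus $\chi^*-\chi(a)\geq\kappa e^{-\mu(\tau-\nu)}/2$ for these $a$, and the claim holds. Fix such a $\mu$, and fix $\lambda>0$ with $c\lambda\tau^2/2<\chi^*-\sup\chi$.

\emph{Step 3: the synchronized requirement.} Let clients 2 and 3 have exponential sizes with rates $\lambda$ and $\mu$. In a round, serve client 3 first, and call its size $V$. Then serve client 1 for at most $\alpha$, the smallest maximizer of $\eta$ on $[0,[\tau-V]^+]$. Offer the remaining time $Y$ to client 2. The resulting success probabilities $q\in\mc Q$ satisfy
\[
q_1=\E{G(\alpha)},\qquad q_2=\E{1-e^{-\lambda Y}}\geq\lambda\E{Y}-\frac{\lambda^2\tau^2}2,\qquad q_3=1-e^{-\mu\tau},
\]
where $\E Y=\tau-q_3/\mu-\E{\int_0^\alpha\bar G}$. It follows that
\begin{equation}\label{eq:gap}
q_1+c\left(\frac{q_2}\lambda+\frac{q_3}\mu-\tau\right)\geq\chi^*-\frac{c\lambda\tau^2}2>\sup\chi.
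\end{equation}

\emph{Step 4: an offset.} Take the offsets $(0,0,\nu)$, and suppose that a policy attains $q$. Write $A_{i,n}$ for $A_{i,n}(g_{i,n}+\tau)$. The expected services received by the $i$-th frames of the three clients are $\E{\int_0^{A_{i,1}}\bar G}$, $\E{I_{i,2}}/\lambda$, and $\E{I_{i,3}}/\mu$. Their sum over $i\leq k$ is at most $k\tau+\nu$. Since $\E{I_{i,1}}=\E{G(A_{i,1})}$, equations~\eqref{eq:attain} and~\eqref{eq:gap} give
\begin{equation}\label{eq:contra}
\liminf_{k\to\infty}\frac1k\sum_{i=1}^k\E{\eta(A_{i,1})}>\sup\chi.
\end{equation}

Now let $V=S_{i,3}$, and consider the run in which $S_{i,1}$ is infinite. In this run, let $A'\leq\nu$ be the service of frame $(i,1)$ before $g_{i,3}$, and let $Z_i$ be its service during $[g_{i,3},g_{i,3}+V)$. Then $A'$ is independent of $V$, and
\[
A'\leq A_{i,1}-Z_i\leq A'+[\tau-\nu-V]^+.
\]
If $L$ is a Lipschitz constant of $\eta$ on $[0,\tau]$, we get $\E{\eta(A_{i,1})}\leq\sup\chi+L\E{Z_i}$.

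It remains to show that $Z_i$ is small on average. The event $\{S_{i,1}>\tau\}$ has probability $\bar G(\tau)>0$ and is independent of $Z_i$. On this event, the actual run agrees with the run above throughout the window of $(i,1)$. Frame $(i,3)$ cannot finish before $g_{i,3}+V$, so until then the actual run also agrees with the run in which $S_{i,3}$ is infinite. Hence $A_{i,3}\leq\tau-Z_i$ on this event, and
\[
q_3-\E{I_{i,3}}=\E{e^{-\mu A_{i,3}}-e^{-\mu\tau}}\geq\mu e^{-\mu\tau}\bar G(\tau)\E{Z_i}.
\]
As client 3 attains $q_3$, the averages of $\E{Z_i}$ tend to 0. This contradicts~\eqref{eq:contra}.
\end{proof}

A continuous hazard rate that is not non-increasing satisfies the hypothesis for some $\tau$. Theorems~\ref{th:main} and~\ref{th:converse} therefore give a dichotomy. For a client with a continuous hazard rate, synchronization is the worst case for all deadlines and all sets of exponential companions \emph{if and only if} its size distribution is DFR. For lognormal sizes, and for Erlang sizes with at least two phases, the property fails at every $\tau$.

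\subsection{Age Guarantees}\label{sec:age}

Success ratios do not control runs of dropped frames, and so they do not determine the AoI. In this subsection, sizes are exponential with arbitrary rates $\mu_n$, and the pattern is arbitrary. With equal rates, round robin gives each client evenly spaced turns. With unequal rates, however, one slow client can hold up all the others for an arbitrarily long time. The following preemptive rule removes this dependence entirely.

The Largest Normalized Wait (LNW) policy keeps a counter $X_n(t)$ for each client:
\begin{itemize}
\item The initial counters are the first $N$ points of a unit Poisson process, assigned to the clients in a uniformly random order. Their joint density on $\mathbb R_+^N$ is $e^{-\max_nx_n}/N!$;
\item Counter $n$ grows at speed $\mu_n$. At every instant, the client with the largest counter is \emph{selected}, with ties broken by index;
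\item If the selected client $n$ has a frame, that frame gets the whole server. Otherwise, the server idles and runs an independent exponential timer of rate $\mu_n$;
\item When the frame is completed or the timer rings, client $n$ has a \emph{tick}, and $X_n$ is reset to 0.
\end{itemize}
By memorylessness, the selected client ticks at rate $\mu_n$ whether or not it has a frame. The counters thus form a Markov process whose law does not depend on the pattern. We solve it for a general set of service vectors, as the proof is the same.

\begin{lemma}\label{lem:gibbs}
Let $\mc U\subset\mathbb R_+^N$ be finite, with each coordinate positive in some element. Let $H(x)=\max_{u\in\mc U}u\cdot x$, and let $u(x)$ be a measurable choice of maximizer. Suppose that each coordinate $X_n$ of a Markov process on $\mathbb R_+^N$ grows at speed $\mu_n>0$ and is reset to 0 at rate $\mu_nu_n(X)$. Then
\[
\pi(dx)=Ce^{-H(x)}dx,
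\]
with $C$ the normalizing constant, is a stationary distribution, whatever the rates $\mu_n$.
\end{lemma}
\begin{proof}
The function $H$ is at least a positive multiple of $\max_nx_n$, so $\pi$ is well defined. For any direction $z\geq0$, $z\cdot u(x+rz)$ is a subgradient of the convex function $r\mapsto H(x+rz)$. Hence
\begin{equation}\label{eq:grad}
\int_0^rz\cdot u(x+r'z)\,dr'=H(x+rz)-H(x).
\end{equation}
Take $z=\mu=(\mu_1,\ldots,\mu_N)$. Starting from $x$, the probability of no reset within time $r$ is then $e^{H(x)-H(x+r\mu)}$. Next, let $x^{(n)}$ be $x$ with its $n$-th coordinate set to 0. Applying~\eqref{eq:grad} along the $n$-th axis gives
\begin{equation}\label{eq:flux}
\int_0^\infty u_n(x)e^{-H(x)}dx_n=e^{-H(x^{(n)})}.
\end{equation}

Let $X(0)\sim\pi$, and let $\pi_t^k$ be the law of $X(t)$ restricted to the paths with fewer than $k$ resets by time $t$. We prove by induction that $\pi_t^k\leq\pi$ for all $t$, starting from $\pi_t^0=0$. Let $\theta\geq0$ be measurable. Decomposing according to the client $n$ and the time $t-r$ of the last reset,
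\[
\begin{aligned}
\int\theta\,d\pi_t^{k+1}={}&C\int(\theta e^{-H})(x+t\mu)\,dx\\
&+\sum_n\int_0^t\!\!\int\mu_nu_n(x)\,e^{H(x^{(n)})}\,(\theta e^{-H})(x^{(n)}+r\mu)\,\pi_{t-r}^k(dx)\,dr.
\end{aligned}
\]
The first term is the integral of $\theta$ against $\pi$ over $\{y:\min_my_m/\mu_m\geq t\}$. In the $n$-th summand, bound $\pi^k_{t-r}$ by $\pi$ and integrate over $x_n$ using~\eqref{eq:flux}. With $x_{-n}$ denoting the other coordinates, the summand is at most
\[
C\int_0^t\!\!\int\mu_n\,(\theta e^{-H})(x^{(n)}+r\mu)\,dx_{-n}\,dr.
\]
The map $(r,x_{-n})\mapsto x^{(n)}+r\mu$ is injective and has Jacobian $\mu_n$ in absolute value. Its image is $\{y:y_n/\mu_n=\min_my_m/\mu_m\leq t\}$. The $N+1$ regions partition $\mathbb R_+^N$ up to a null set, so $\int\theta\,d\pi_t^{k+1}\leq\int\theta\,d\pi$.

The reset rates are bounded, so $\pi_t^k$ increases to the law of $X(t)$ as $k\to\infty$. This law is a probability measure dominated by $\pi$, and therefore equals $\pi$.
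\end{proof}

\begin{theorem}\label{th:age}
Let the sizes be exponential with arbitrary rates $\mu_1,\ldots,\mu_N$, and let the pattern be arbitrary. Under LNW, for every generation time $g$ of client $n$ and every $d>0$,
\begin{equation}\label{eq:agelaw}
\Prob{\Delta_n(g+d)\leq d}=F_N(\mu_nd).
\end{equation}
If client $n$ has period $\tau_n$, then, whatever the rates and generation times of the others,
\begin{equation}\label{eq:closed}
\bar\Delta_n=\frac{\tau_n}2+\frac{N+1}{2\mu_n},\qquad
\Prob{\Psi>\psi}=\frac{F_N(\mu_n\psi)-F_N(\mu_n(\psi-\tau_n))}{F_N(\mu_n\tau_n)}\quad\text{for }\psi\geq\tau_n.
\end{equation}
Conversely, suppose that all $N$ clients have the rate and the generation times of client $n$. Then, under every policy and at every time, the AoI of a uniformly chosen client is stochastically at least the AoI of client $n$ under LNW. In particular, neither~\eqref{eq:agelaw} nor the average AoI in~\eqref{eq:closed} can be improved by a guarantee that depends only on $N$ and on the client's own rate and generation times.
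\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:gibbs} with $\mc U$ the set of coordinate vectors, so that $H(x)=\max_nx_n$. The counters start in their stationary distribution, and $X_n(t)$ has distribution function $F_N$ for all $t$.

Every completion is a tick. Right after a tick, the newest frame of that client, if any, has been completed, either at the tick or earlier. Hence, almost surely, $\Delta_n(g+d)\leq d$ if and only if client $n$ ticks in $(g,g+d]$. This is the event $X_n(g+d)<\mu_nd$, which proves~\eqref{eq:agelaw}.

For a periodic client, let $Y=X_n(t)/\mu_n$, whose distribution does not depend on $t$. If $t-Y\geq g_{1,n}$, then
\[
\Delta_n(t)=Y+\big((t-Y-g_{1,n})\bmod\tau_n\big).
\]
Otherwise, $\Delta_n(t)=t<Y+g_{1,n}$, and the contribution of this case to the mean vanishes as $t\to\infty$. Averaging over a period gives $\bar\Delta_n=\E Y+\tau_n/2$, where $\E Y=(N+1)/(2\mu_n)$.

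The frame generated at $g$ is completed if and only if there is a tick in $(g,g+\tau_n]$, which has probability $F_N(\mu_n\tau_n)$. It is completed and followed by a peak above $\psi$ if and only if there is a tick in $(g,g+\psi]$ but none in $(g+\tau_n,g+\psi]$. This has probability $F_N(\mu_n\psi)-F_N(\mu_n(\psi-\tau_n))$, and the ratio gives~\eqref{eq:closed}.

For the converse, every AoI at time $t$ equals either $t$ or $t-g$ for one of the common generation times $g$. Comparing Proposition~\ref{prop:agebound} with~\eqref{eq:agelaw} at $d=t-g$ gives the stochastic order. Integrating over time shows that, in the periodic case, some client has an average AoI of at least the value in~\eqref{eq:closed}.
\end{proof}

The policy can be made work-conserving by lending its idle time to other clients without touching the counters. The ticks keep their law and still imply delivery, so~\eqref{eq:agelaw} then holds with ``$\geq$''. Each of the distributions above can be evaluated in $O(N)$ operations, for any offsets.

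\begin{remark}
Suppose that the server has $m\leq N$ unit-speed cores, and that a frame can use at most one of them. Select the $m$ largest counters, and start them from the distribution in Lemma~\ref{lem:gibbs}, where $H$ is now the sum of the $m$ largest coordinates. The sorted counters then have independent exponential spacings with rates $\min(m,N-k)$, $k=0,\ldots,N-1$. These are the completion times of a work-conserving round of unit-rate frames on $m$ cores. Equation~\eqref{eq:agelaw} holds with $F_N$ replaced by the distribution function of a uniformly chosen one of these times. It is again the best such guarantee: among $N$ identical clients of rate $\mu$, the number $k$ that have had a completion since $g$ grows at rate at most $\mu\min(m,N-k)$.
\end{remark}

\section{Numerical Settings and Results}\label{sec:results}

We evaluate~\eqref{eq:closed} in two scenarios from~\cite{chiariotti}. The FIFO and GPS values are those plotted in that work, and no new simulations are involved.

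\subsection{Synchronized Frame Generation}

Table~\ref{tab:aoi} reports the average AoI for $\mu=5$ and $\tau=1$. The values for LNW hold for every choice of offsets, and its advantage grows with the load. In this scenario, a guarantee for all offsets is therefore better than what FIFO and GPS deliver to synchronized clients.

\begin{table}[h]
\centering
\caption{Average AoI with $\mu=5$ and $\tau=1$.}\label{tab:aoi}
\begin{tabular}{lcccc}
\hline
Number of clients $N$ & 5 & 10 & 20 & 50\\
\hline
FIFO or GPS, synchronized~\cite{chiariotti} & 1.15 & 2.01 & 4.00 & 10.00\\
LNW, any offsets & 1.10 & 1.60 & 2.60 & 5.60\\
\hline
\end{tabular}
\end{table}

\subsection{Drifting Clients}

The drift experiment of~\cite{chiariotti} has $N=6$ and $\mu=4$, with the period optimized for each policy. As one client drifts, the 95th percentile of its PAoI rises from about 3.23 to 4.61 under FIFO, and from about 3.62 to 3.70 under GPS. Under LNW with period $0.5$,
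\[
\Prob{\Psi>3}=\frac{F_6(12)-F_6(10)}{F_6(2)}\approx0.040.
\]
The 95th percentile is thus below 3 for every client and every set of offsets. Here, there is no need to trade short tails for robustness.

The usual way to isolate clients from each other is to reserve a static slice $1/N$ of the server for each, which gives an average AoI of $\tau_n/2+N/\mu_n$. LNW makes the AoI distribution equally insensitive to the other clients, and multiplies the second term by $(N+1)/(2N)$.

\section{Conclusion}\label{sec:conc}

We identified two settings in which the synchronized system gives the exact guarantee for a server that cannot control its clients' clocks. With a common deadline and DFR sizes, the synchronized region of success ratios is attained on every sporadic pattern with positive rates, and the DFR condition is necessary among continuous hazard rates. With exponential sizes, every client can be given the AoI distribution that it would have among synchronized copies of itself, and no guarantee based only on $N$ and its own parameters can be better.

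These are worst-case results, and a policy tuned to favorable offsets may do better on those offsets. We have not determined the robust region for clients with different deadlines, or the best AoI guarantee for non-exponential sizes or unequal priorities. We also do not know whether the per-frame guarantee of Theorem~\ref{th:main}(b) can be obtained without looking ahead.

\end{document}
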